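\documentclass[leqno,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title{Partial smoothness via a minimum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewis and Liang showed that nondegenerate partial smoothness of a function amounts to a constant-rank property of its subdifferential. Their proof rests on the theory of identifiable sets of Drusvyatskiy and Lewis. We prove the whole theorem from the definitions, using only calculus and compactness. The main step is one minimization over a ball, which shows that quadratics supporting the function along an identifiable manifold also support it off the manifold. The local form of the subdifferential, prox-regularity, sharpness and nondegeneracy all follow from this one inequality.
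\end{abstract}
\medskip

\noindent{\bf Key words:} partial smoothness, identifiable manifold, constant rank, subdifferential, prox-regularity
\medskip

\noindent{\bf AMS 2020 Subject Classification:} 49J52, 49J53, 90C31

\section{Introduction}

Near a solution of a nonsmooth optimization problem, the approximately critical points often all lie on one smooth surface. An algorithm that drives a subgradient to zero then reaches that surface in finitely many steps, after which it faces a smooth problem. For an objective $f$ on a Euclidean space $\U$, a point $\bar u$ and a subgradient $\bar v \in \partial f(\bar u)$, we call such a manifold $M$ {\em identifiable}: every pair $(u,v)$ near $(\bar u,\bar v)$ with $v \in \partial f(u)$ has $u \in M$.

Take, for instance, the function $f(s,t) = |t-s^2|$ on $\R^2$. Away from the parabola $t=s^2$ its gradient has length at least one, so the parabola is identifiable at the origin for the zero subgradient. On the parabola, the small subgradients are exactly the small normal vectors. The graph of $\partial f$ is therefore locally a normal bundle, and so it projects onto the parabola with constant rank.

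This example is typical. Suppose that $\bar v$ is a regular subgradient, and that $f$ is subdifferentially continuous and agrees on $M$ with a smooth function $\bar f$. Lewis and Liang \cite[Theorem 5.5]{LL} proved that identifiability is then equivalent to each of three other properties: a constant-rank condition on the graph of $\partial f$, nondegenerate partial smoothness of $f$, and local agreement of $\partial f$ with the mapping $\nabla \bar f + N_M$. Our purpose is a short proof of this result, which appears below as Theorem \ref{main}.

Identifiable surfaces go back to Wright \cite{Wright}, and partial smoothness to Lewis \cite{Lewis}. Recent treatments include \cite{HS,QL}. That nondegenerate partial smoothness implies identifiability was shown, in varying forms, in \cite{HL,LZ}. For that implication Wu, Lee and Xie \cite[Lemma 3.5]{WLX} have a brief direct argument, which we reproduce with a small change.

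The harder direction is the converse, where identifiability alone must yield all the remaining structure. For the equivalence of the three properties other than constant rank, \cite{LL} cites Drusvyatskiy and Lewis \cite[Proposition 10.12]{DLarxiv}; the version for sets is \cite[Proposition 8.4]{DL}. Those results come at the end of a general theory of identifiable sets, covering their variational geometry and growth conditions, and the case of functions follows that of sets.

Our contribution is to replace that development by Lemma \ref{principle}. We subtract a concave quadratic from $f$ and minimize over a small ball. When the curvature of the quadratic is a small multiple of the reciprocal of the radius, the difference is nonnegative both on the boundary of the ball and on $M$, while identifiability leaves the minimizer nowhere else to be. Applying identifiability to minimizers of perturbed problems is an idea from \cite{DL}, and related arguments based on Ekeland's principle appear in \cite{LT}. Comparison with paraboloids is routine in the theory of viscosity solutions \cite{CIL}. What we add is the choice of scale, which makes a single comparison work for all nearby points and subgradients at once. As a result we need no epigraphs, subdifferential calculus, smoothness of projections or proximal mappings, or Ekeland principle, and none of the linear growth estimates of \cite{DDC,LT,WLX}.

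\section{Manifolds and subgradients}

Our terminology is that of \cite{VA}. We write $B_\epsilon(u)$ for the open ball with center $u$ and radius $\epsilon$. A relation between sets holds {\em around} a point if it holds after intersecting them with some neighborhood of that point.

Let $f \colon \U \to \overline\R$ be finite at $u$. A vector $v$ is a {\em regular subgradient} there, written $v \in \hat\partial f(u)$, if
\[
f(x) \ge f(u) + \ip{v}{x-u} + o(|x-u|) \quad \text{as } x \to u.
\]
It is a {\em subgradient}, written $v \in \partial f(u)$, if $(u,f(u),v)$ is a limit of triples $(u_k,f(u_k),v_k)$ with $v_k \in \hat\partial f(u_k)$. Both sets are empty where $f$ is infinite.

The following assumptions are in force throughout. The function $f$ is closed (that is, lower semicontinuous), the set $M$ is a $C^{(2)}$-smooth manifold around the point $\bar u \in M$, and $f|_M$ is $C^{(2)}$-smooth around $\bar u$. Explicitly, there are an open ball $O$ centered at $\bar u$, a Euclidean space $\X$, and $C^{(2)}$-smooth maps $P \colon O \to \X$ and $\bar f \colon O \to \R$, with $\nabla P$ everywhere surjective, such that
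\[
M \cap O = P^{-1}(0) \qquad \text{and} \qquad f = \bar f \ \text{ on } M \cap O.
\]
We fix any such $\bar f$. Since all our statements are local, we replace $M$ by $M \cap O$. The normal space $N_M(u)$ at a point $u \in M$ is the range of $\nabla P(u)^*$.

We will compare $\partial f$ with the mapping
\[
L(u) =
\begin{cases}
\nabla \bar f(u) + N_M(u) & (u \in M) \\
\emptyset & (u \notin M).
\end{cases}
\]
One inclusion is familiar from \cite[Proposition 2.2]{Lewis}:
\begin{equation} \label{easy}
\hat\partial f(u) \subset L(u) \quad \text{for all } u \in M.
\end{equation}
Indeed, if $v \in \hat\partial f(u)$, then moving along a smooth curve in $M$ through $u$ with any tangent velocity $h$ gives $\ip{\nabla \bar f(u) - v}{h} \ge 0$, and the same holds for $-h$.

Each $v \in L(u)$ equals $\nabla \bar f(u) + \nabla P(u)^*y$ for exactly one multiplier $y \in \X$, namely
\[
\lambda(u,v) = \big(\nabla P(u) \nabla P(u)^*\big)^{-1} \nabla P(u) \big(v - \nabla \bar f(u)\big).
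\]
This formula defines a $C^{(1)}$-smooth map $\lambda$ on all of $O \times \U$. The graph of $L$ is the solution set of the equations $P(u)=0$ and $v = \nabla \bar f(u) + \nabla P(u)^*\lambda(u,v)$, so it is closed relative to $O \times \U$.

\begin{lem}[Support on the manifold] \label{taylor}
For any $\bar v \in L(\bar u)$, there is a constant $\rho > 0$ such that
\begin{equation} \label{onM}
f(x) \ge f(u) + \ip{v}{x-u} - \rho|x-u|^2
\end{equation}
for all $x \in M$ near $\bar u$ and all $(u,v) \in \gph L$ near $(\bar u,\bar v)$.
\end{lem}

\begin{proof}
The Lagrangian $\bar f(\cdot) + \ip{\lambda(u,v)}{P(\cdot)}$ equals $f$ on $M$ and has gradient $v$ at $u$. Its Hessian is bounded on a small ball centered at $\bar u$, uniformly for $(u,v)$ near $(\bar u,\bar v)$. Now apply Taylor's theorem on the segment from $u$ to $x$.
\end{proof}

\section{Partly smooth mappings}

We need three properties of set-valued mappings. The first comes from \cite{LL}, the second from \cite{DL}, and the third is classical.

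\begin{defn} \label{mappings}
Let $\Phi \colon \U \rightrightarrows \U$ be a mapping with $\bar v \in \Phi(\bar u)$.
\begin{itemize}
\item
$\Phi$ is {\em partly smooth} at $\bar u$ for $\bar v$ if, around $(\bar u,\bar v)$, its graph is a $C^{(1)}$-smooth manifold on which the map $(u,v) \mapsto u$ has constant rank. The {\em dimension} of $\Phi$ is then that of its graph, and $M$ is its {\em active manifold} if, for each small $\epsilon > 0$,
\begin{equation} \label{active}
M = \{ u \in B_\epsilon(\bar u) : \Phi(u) \cap B_\epsilon(\bar v) \ne \emptyset \} \quad \text{around } \bar u.
\end{equation}
\item
$M$ is {\em identifiable} for $\Phi$ at $\bar u$ for $\bar v$ if $u \in M$ for all $(u,v) \in \gph \Phi$ near $(\bar u,\bar v)$.
\item
$\Phi$ is {\em inner semicontinuous} at $\bar u$ relative to $M$ if, whenever $v \in \Phi(\bar u)$ and $u_k \to \bar u$ in $M$, there are vectors $v_k \to v$ with $v_k \in \Phi(u_k)$ for all large $k$.
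\end{itemize}
\end{defn}

For the mapping $L$ these properties can be read off directly. The case $\bar f = 0$ of the next result is \cite[Theorem 5.1]{LL}.

\begin{prop}[Shifted normal bundle] \label{model}
The mapping $L$ is partly smooth at $\bar u$ for each $\bar v \in L(\bar u)$. Its dimension is $\dim \U$, its active manifold is $M$, and it is inner semicontinuous at $\bar u$ relative to $M$.
\end{prop}

\begin{proof}
The $C^{(1)}$-smooth map
\[
(u,y) \mapsto \big(u, \nabla \bar f(u) + \nabla P(u)^*y\big)
\]
sends $M \times \X$ onto $\gph L$. It has the $C^{(1)}$-smooth left inverse $(u,v) \mapsto (u,\lambda(u,v))$, so it is an embedding. Thus $\gph L$ is a manifold of dimension $\dim M + \dim \X = \dim \U$. In this parametrization the projection is $(u,y) \mapsto u$, whose rank is always $\dim M$.

Holding $y$ fixed gives a continuous selection of $L$ on $M$, taking any prescribed value in $L(\bar u)$ at $\bar u$. This proves inner semicontinuity. Since $L$ is empty off $M$, the selection through $\bar v$ also proves (\ref{active}).
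\end{proof}

\section{A minimum principle}

We now come to the main step. Identifiability removes the restriction $x \in M$ from Lemma \ref{taylor}.

\begin{lem}[Support off the manifold] \label{principle}
If $\bar v \in \hat\partial f(\bar u)$, and $M$ is identifiable for $\partial f$ at $\bar u$ for $\bar v$, then there is a constant $r > 0$ such that
\begin{equation} \label{support}
f(x) \ge f(u) + \ip{v}{x-u} - r|x-u|^2
\end{equation}
for all $x \in \U$ near $\bar u$ and all $(u,v) \in \gph L$ near $(\bar u,\bar v)$.
\end{lem}

\begin{proof}
By (\ref{easy}) we have $\bar v \in L(\bar u)$, so Lemma \ref{taylor} supplies a constant $\rho$. Fix $\epsilon > 0$ so small that its conclusion applies whenever $|x-\bar u|$, $|u-\bar u|$ and $|v - \bar v|$ are at most $\epsilon$, and so that
\begin{equation} \label{trap}
w \in \hat\partial f(z), \quad |z - \bar u| \le \epsilon, \quad |w - \bar v| \le 5\epsilon
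\quad \Rightarrow \quad z \in M.
\end{equation}
Since $\bar v$ is regular, we can choose a closed ball $B$ centered at $\bar u$, of radius $\delta \in (0,\epsilon)$ so small that $r = \epsilon/\delta$ exceeds $\rho$ and
\begin{equation} \label{regular}
f(x) \ge f(\bar u) + \ip{\bar v}{x - \bar u} - \frac{\epsilon}{2}|x - \bar u| \quad \text{for all } x \in B.
\end{equation}
Consider the quadratics
\[
q_{u,v}(x) = \bar f(u) + \ip{v}{x-u} - r|x-u|^2.
\]
On the boundary of $B$, inequality (\ref{regular}) gives $f - q_{\bar u,\bar v} \ge r\delta^2 - \epsilon\delta/2 = \epsilon\delta/2$. As $(u,v) \to (\bar u,\bar v)$, we have $q_{u,v} \to q_{\bar u,\bar v}$ uniformly on $B$. Hence $f \ge q_{u,v}$ on the boundary of $B$ for all $(u,v)$ near $(\bar u,\bar v)$.

Take any such pair in $\gph L$, with $u \in B$ and $|v - \bar v| \le \epsilon$. The function $f - q_{u,v}$ is closed, bounded below on $B$, and zero at $u$, so it attains a finite minimum over $B$ at some point $z$. It suffices to show $f(z) \ge q_{u,v}(z)$, which we already know if $z$ is on the boundary. If $z$ is interior, then the vector
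\[
w = \nabla q_{u,v}(z) = v - 2r(z-u)
\]
lies in $\hat\partial f(z)$, and $|w - \bar v| \le \epsilon + 4r\delta = 5\epsilon$. Thus $z \in M$ by (\ref{trap}), and since $r > \rho$, inequality (\ref{onM}) gives $f(z) \ge q_{u,v}(z)$.
\end{proof}

\section{Identifiability and partial smoothness}

Let $\bar v \in \partial f(\bar u)$. The function $f$ is {\em prox-regular} at $\bar u$ for $\bar v$ if there are constants $r,\epsilon > 0$ such that (\ref{support}) holds whenever
\[
x,u \in B_\epsilon(\bar u), \qquad v \in \partial f(u) \cap B_\epsilon(\bar v), \qquad f(u) < f(\bar u) + \epsilon.
\]
It is {\em subdifferentially continuous} at $\bar u$ for $\bar v$ if $f(u) \to f(\bar u)$ as $(u,v) \to (\bar u,\bar v)$ in $\gph \partial f$.

\begin{defn} \label{function}
The function $f$ is {\em partly smooth} at $\bar u$ for $\bar v$ with respect to $M$ if, besides our standing smoothness assumptions on $M$ and $f|_M$, it satisfies three conditions.
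\begin{itemize}
\item
It is prox-regular at $\bar u$ for $\bar v$.
\item
The affine span of $\hat\partial f(\bar u)$ is a translate of $N_M(\bar u)$.
\item
There is a neighborhood $W$ of $\bar v$ for which $\partial f(\cdot) \cap W$ is inner semicontinuous at $\bar u$ relative to $M$.
\end{itemize}
\end{defn}

\noindent
{\bf Note.} The words ``affine span'' are missing from \cite[Definition 5.4]{LL}, but the introduction to that paper shows that they are intended. Without them the theorem would fail for the absolute value function at zero.

\begin{thm}[Drusvyatskiy--Lewis, Lewis--Liang] \label{main}
Let $f \colon \U \to \overline\R$ be closed, and subdifferentially continuous at $\bar u$ for $\bar v \in \hat\partial f(\bar u)$. Let $M$ be a $C^{(2)}$-smooth manifold around $\bar u$, with $f|_M$ also $C^{(2)}$-smooth around $\bar u$. Then some $C^{(2)}$-smooth function $\bar f \colon \U \to \R$ agrees with $f$ on $M$ near $\bar u$. For every such $\bar f$, the following statements are equivalent.
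\begin{enumerate}
\item[{\rm (i)}]
$\partial f$ is partly smooth at $\bar u$ for $\bar v$, and its active manifold is $M$.
\item[{\rm (ii)}]
$M$ is identifiable for $\partial f$ at $\bar u$ for $\bar v$.
\item[{\rm (iii)}]
$\bar v \in \ri \hat\partial f(\bar u)$, and $f$ is partly smooth at $\bar u$ for $\bar v$ with respect to $M$.
\item[{\rm (iv)}]
$\gph \partial f = \{ (u, \nabla \bar f(u) + n) : u \in M,~ n \in N_M(u) \}$ around $(\bar u,\bar v)$.
\end{enumerate}
Each of them implies that $\partial f$ has dimension $\dim \U$ at $\bar u$ for $\bar v$.
\end{thm}

\begin{proof}
Multiplying a local smooth extension of $f|_M$ by a smooth cutoff function gives one defined on all of $\U$. Fix any extension $\bar f$, so that the set on the right in (iv) is $\gph L$.
\medskip

\noindent
(iv) $\Rightarrow$ (i).
Property (i) and the dimension depend only on the graph near $(\bar u,\bar v)$, so Proposition \ref{model} gives both (i) and the final claim.
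\medskip

\noindent
(i) $\Rightarrow$ (ii).
This is the inclusion ``$\supset$'' in (\ref{active}), for any one small $\epsilon$.
\medskip

\noindent
(ii) $\Rightarrow$ (iv) and (iii).
Around $(\bar u,\bar v)$, Lemma \ref{principle} shows $\gph L \subset \gph \hat\partial f$, while identifiability and (\ref{easy}) show the reverse inclusion. These graphs therefore agree on an open neighborhood $V \times W \subset O \times \U$ of $(\bar u,\bar v)$. The graph of $L$ is closed relative to this neighborhood, and $\gph \partial f$ lies between $\gph \hat\partial f$ and its closure. Hence
\begin{equation} \label{equal}
\partial f(u) \cap W = \hat\partial f(u) \cap W = L(u) \cap W \quad \text{for all } u \in V,
\end{equation}
which proves (iv).

Given (\ref{equal}), Lemma \ref{principle} implies that $f$ is prox-regular at $\bar u$ for $\bar v$. Because $W$ is open, $\partial f(\cdot) \cap W$ inherits inner semicontinuity from $L$. Lastly, (\ref{equal}) and (\ref{easy}) give
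\[
\bar v \in L(\bar u) \cap W \subset \hat\partial f(\bar u) \subset L(\bar u),
\]
so $\hat\partial f(\bar u)$ has affine span $L(\bar u)$ and contains $\bar v$ in its relative interior. This proves (iii).
\medskip

\noindent
(iii) $\Rightarrow$ (ii).
We follow \cite[Lemma 3.5]{WLX}, with nearest points in place of graph coordinates. Suppose $(x_k,v_k) \to (\bar u,\bar v)$ in $\gph \partial f$, with $x_k \notin M$. Since $M$ is closed relative to $O$, for large $k$ the point $x_k$ has a nearest point $u_k$ in $M$, and $u_k \to \bar u$. Passing to a subsequence, we can assume that the unit vectors
\[
d_k = \frac{x_k - u_k}{|x_k - u_k|} \in N_M(u_k)
\]
converge to a unit vector $d$. Relative closedness of $\gph L$ gives $d \in N_M(\bar u)$.

Let $r$ and $\epsilon$ be the constants of prox-regularity, and take $W$ as in Definition \ref{function}. The affine span and relative interior conditions give $\bar v + td \in \hat\partial f(\bar u) \cap W$ for some $t \in (0,\epsilon)$. Inner semicontinuity then provides subgradients $w_k \in \partial f(u_k)$ converging to $\bar v + td$. Moreover $f(u_k) \to f(\bar u)$ by smoothness on $M$, and $f(x_k) \to f(\bar u)$ by subdifferential continuity. For large $k$, prox-regularity therefore gives
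\begin{align*}
f(x_k) &\ge f(u_k) + \ip{w_k}{x_k - u_k} - r|x_k - u_k|^2, \\
f(u_k) &\ge f(x_k) + \ip{v_k}{u_k - x_k} - r|x_k - u_k|^2.
\end{align*}
Adding, we obtain $\ip{w_k - v_k}{d_k} \le 2r|x_k - u_k|$. In the limit $t \le 0$, a contradiction.
\end{proof}

The version for sets \cite[Theorem 5.3]{LL} is a special case. A closed set $Q \supset M$ is {\em partly smooth} when its indicator function is. The subdifferentials of that function are the normal cones $\hat N_Q$ and $N_Q$, so the affine span condition reads $\operatorname{span} \hat N_Q(\bar u) = N_M(\bar u)$.

\begin{cor}[Sets]
Let $Q \subset \U$ be closed, let $M \subset Q$ be a $C^{(2)}$-smooth manifold around $\bar u$, and let $\bar v \in \hat N_Q(\bar u)$. The following statements are equivalent.
\begin{enumerate}
\item[{\rm (i)}]
$N_Q$ is partly smooth at $\bar u$ for $\bar v$, and its active manifold is $M$.
\item[{\rm (ii)}]
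The manifold $M$ is identifiable for the mapping $N_Q$ at $\bar u$ for $\bar v$.
\item[{\rm (iii)}]
$\bar v \in \ri \hat N_Q(\bar u)$, and $Q$ is partly smooth at $\bar u$ for $\bar v$ with respect to $M$.
\item[{\rm (iv)}]
The graphs of $N_Q$ and $N_M$ agree around $(\bar u,\bar v)$.
\end{enumerate}
Each of them implies that the common graph has dimension $\dim \U$.
\end{cor}

\begin{proof}
The indicator function of $Q$ is closed, and it is subdifferentially continuous because it vanishes wherever it has a subgradient. Apply Theorem \ref{main} with $\bar f = 0$.
\end{proof}

\section{Examples: the role of the assumptions}

Subdifferential continuity entered the proof only in the implication (iii) $\Rightarrow$ (ii). Without it, properties (i), (ii) and (iv) remain equivalent, and still imply (iii). That one implication does need it. On $\R$, let $f(0) = 0$ and $f(u) = 1$ otherwise, and take $M = \{0\}$ and $\bar u = \bar v = 0$. Then $\hat\partial f(0) = \R$ and (iii) holds. However, zero is a subgradient at every point, so (ii) fails.

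Regularity of the subgradient $\bar v$ supplied the boundary estimate in Lemma \ref{principle}, and it cannot be dropped either. On $\R^2$, the function
\[
f(s,t) = \min\{ |t|,~ |s| - |t| \}
\]
vanishes on $M = \R \times \{0\}$. It equals $|t|$ near each nonzero point of $M$, so zero is a subgradient at the origin. Off $M$, every regular subgradient, and hence every subgradient, has second component $\pm 1$. Thus $M$ is identifiable at the origin for zero. Yet $f(0,t) = -|t|$, so no quadratic supports $f$ at the origin, and (iii) fails.

\begin{thebibliography}{99}

\bibitem{CIL}
M.G. Crandall, H. Ishii, and P.-L. Lions.
User's guide to viscosity solutions of second order partial differential equations.
{\em Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem{DDC}
D. Davis, D. Drusvyatskiy, and V. Charisopoulos.
Stochastic algorithms with geometric step decay converge linearly on sharp functions.
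arXiv:1907.09547, 2019.

\bibitem{DLarxiv}
D. Drusvyatskiy and A.S. Lewis.
Optimality, identifiability, and sensitivity.
Extended version, arXiv:1207.6628, 2012.

\bibitem{DL}
D. Drusvyatskiy and A.S. Lewis.
Optimality, identifiability, and sensitivity.
{\em Math. Program.}, 147:467--498, 2014.

\bibitem{HS}
N.T.V. Hang and E. Sarabi.
A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions.
arXiv:2411.00655, 2024.

\bibitem{HL}
W.L. Hare and A.S. Lewis.
Identifying active constraints via partial smoothness and prox-regularity.
{\em J. Convex Anal.}, 11:251--266, 2004.

\bibitem{Lewis}
A.S. Lewis.
Active sets, nonsmoothness, and sensitivity.
{\em SIAM J. Optim.}, 13:702--725, 2002.

\bibitem{LL}
A.S. Lewis and J. Liang.
Partial smoothness and constant rank.
arXiv:1807.03134v1, 2018.

\bibitem{LT}
A.S. Lewis and T. Tian.
Identifiability, the KL property in metric spaces, and subgradient curves.
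arXiv:2205.02868, 2022.

\bibitem{LZ}
A.S. Lewis and S. Zhang.
Partial smoothness, tilt stability, and generalized Hessians.
{\em SIAM J. Optim.}, 23:74--94, 2013.

\bibitem{QL}
Z. Qin and J. Liang.
Partial smoothness, subdifferentials and set-valued operators.
arXiv:2501.15540, 2025.

\bibitem{VA}
R.T. Rockafellar and R.J-B. Wets.
{\em Variational Analysis}.
Springer, Berlin, 1998.

\bibitem{Wright}
S.J. Wright.
Identifiable surfaces in constrained optimization.
{\em SIAM J. Control Optim.}, 31:1063--1079, 1993.

\bibitem{WLX}
H. Wu, C.-p. Lee, and Y. Xie.
Transferability of error bounds and the Kurdyka-{\L}ojasiewicz property under $C^1$ partial smoothness.
arXiv:2605.02754, 2026.

\end{thebibliography}

\end{document}
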